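# A Short Convergence Analysis of the Scaled Projected Reduced-Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tseng's scaled projected reduced-gradient method maximizes a smooth function over a product of simplices or a nondegenerate polytope in Karmarkar form. Tseng proved that its cluster points are stationary. He also proved a sublinear rate for the objective values, assuming a Lipschitz gradient, a Hölderian error bound and separated stationary values. We give short, self-contained proofs of both theorems, with the original hypotheses and exponents, including the exponent for strict complementarity. The perturbation theory of quadratic programs used in the original proof is not needed. Under the same hypotheses, our argument gives a rate for every scaling power $\theta\ge1$, which answers a question of Tseng.

**Key words.** Reduced gradient, affine scaling, Frank–Wolfe gap, error bound, strict complementarity, sublinear convergence rate.

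## 1 Introduction

We study the problem

$$\max_{x\in X}\ f(x),\qquad X:=\{x\in\Re^n\mid Ax=b,\ x\ge0\},\tag{1}$$

for a continuously differentiable $f:\Re^n\to\Re$ and an $m\times n$ matrix $A$. Extending a method of Bomze [1] for quadratic optimization on the simplex, Tseng [9] introduced the *scaled projected reduced-gradient* (SPRG) method for (1). His main result is a sublinear convergence rate [9, Theorem 2], which rests on a global convergence theorem [9, Theorem 1]. Rates for related interior-point methods with quadratic objectives appear in [2, 10]. For the SPRG method itself, we know of no proof other than the original one.

The central difficulty is to bound the projection residual $R(x)$, which occurs in the error bound, by the positive part $p$ of the reduced gradient, which measures the progress of the method. In [9] this is done by constructing an auxiliary quadratic program with a perturbed objective and right-hand side, and then invoking a Lipschitz stability result for such programs [5, Exercise 7.6.10].

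We replace this step by two direct arguments. In general, $\|R(x)\|^2$ is at most the Frank–Wolfe gap $\max_{y\in X}\nabla f(x)^T(y-x)$, which is easy to bound by $p$. Under strict complementarity, an explicit linear correction moves $x$ to a face of $X$, and nonexpansiveness of the projection gives the sharper bound. The rest of the analysis also becomes shorter. One estimate on the rows of the scaling matrix handles all three search directions of [9]. Stationarity follows from continuity of $R$, without passing to limits in the scaling matrices or directions. The final induction becomes a telescoping sum. Theorems 1 and 2 below contain the corresponding theorems of [9], and Theorem 2 also covers the case $\theta>1$ raised at the end of [9, Section 5].

Several ingredients are borrowed, although we prove them all here. The identities in Lemma 1(a) and the gap bound for $\theta=1$ are Tseng's. The inequality between residual and gap is standard [3, Section 5.1]. As in [9], we compare an iterate with its nearest stationary point, an idea of Luo and Tseng [7]; we do so locally, in the manner of Li and Pong [6, Section 4]. An auxiliary point similar to our point on the face, controlled by Hoffman's bound, is used by Chen and So [4] for a Bregman method. The treatment of the final recurrence is classical [8, Chapter 2].

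Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is the column vector of ones. The positive part $x^+$ and the power $[x]^\theta$ are taken componentwise. An index set $J$ selects the subvector $x_J$ and the column submatrix $A_J$. We always impose one of the following two assumptions from [9].

**Assumption 1** *The last row of $A$ is $\mathbf 1^T$, $b=(0,\dots,0,1)^T$, and $X\ne\emptyset$. Moreover, $A_J$ has rank $m$ whenever $J$ is the support of a point of $X$.*

**Assumption 2** *The rows of $A$ are the indicator vectors of a partition of $\{1,\dots,n\}$ into $m$ nonempty sets, and $b=\mathbf 1$.*

In either case $X$ is a nonempty compact subset of $[0,1]^n$, and

$$A^Tb=\mathbf 1,\qquad \operatorname{rank}A_{\{j\,\mid\, x_j>0\}}=m\quad\forall x\in X.\tag{2}$$

The Euclidean projection $\mathrm P_X$ is nonexpansive, and for $z\in X$,

$$z=\mathrm P_X[u]\iff (u-z)^T(y-z)\le0\quad\forall y\in X.\tag{3}$$

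In particular, adding a vector $A^T\lambda$ to $u$ does not change $\mathrm P_X[u]$. The residual and the set of stationary points are

$$R(x):=\mathrm P_X[x+\nabla f(x)]-x,\qquad \bar X:=\{x\in X\mid R(x)=0\}.$$

Since $R$ is continuous, $\bar X$ is compact. It is nonempty because it contains the maximizers of $f$ on $X$.

## 2 Search directions

Fix $\theta\ge1$ and a mapping $E:X\to\Re^{n\times m}$ such that, for all $x\in X$ and all $j,i$,

$$AE(x)=I,\qquad [x]^\theta\in\operatorname{span}E(x),\qquad E(x)_{ji}=O(x_j).\tag{4}$$

In this section, constants implied by $O(\cdot)$ are uniform over $X$. The first two conditions come from [9]. We check below that all of Tseng's choices also satisfy the third. Continuity of $E$ is not required.

Suppressing the dependence on $x$, we write

$$g:=\nabla f(x),\quad r:=g-A^TE^Tg,\quad p:=r^+,\quad d:=p-EAp,\quad q:=\|p\|^{1/\theta}.\tag{5}$$

Here $r$ is the reduced gradient and $d$ is the search direction.

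**Lemma 1** *Let Assumption 1 or 2 hold, and let $E$ satisfy (4). There is a constant $K\ge1$ such that, for all $x,y\in X$ and all $j$:*

**(a)** $\|r\|\le K$, $\ Ad=0$, $\ g^Td=\|p\|^2$, $\ \|d\|\le K\|p\|$, *and* $d\ge-Kx$;

**(b)** $|x_jr_j|\le Kq$, $\ g^T(y-x)\le Kq$, *and* $\|R(x)\|^2\le Kq$.

**Proof.** (a). Both $E$ and $g$ are bounded on $X$, so $r$ and $p$ are bounded and $\|d\|=O(\|p\|)$. Put $M=I-EA$. Then $r=M^Tg$ and $d=Mp$, while $AE=I$ gives $AM=0$ and $ME=0$. Hence

$$Ad=0,\qquad E^Tr=0,\qquad g^Td=r^Tp=\|p\|^2.$$

Also, $-d_j\le(EAp)_j=O(x_j)$ by (4).

(b). From $E^Tr=0$ and (4) we get $\sum_jx_j^\theta r_j=0$. As $|r_j|=2p_j-r_j$, it follows that

$$\sum_jx_j^\theta|r_j|=2\sum_jx_j^\theta p_j=O(\|p\|).$$

Multiplying the $j$th term by the bounded factor $|r_j|^{\theta-1}$ and taking $\theta$th roots gives $|x_jr_j|=O(q)$. Since $p$ is bounded, we also have $\|p\|=O(q)$. Now $A(y-x)=0$ and $y\ge0$ imply

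$$g^T(y-x)=r^T(y-x)\le p^Ty+\sum_j|x_jr_j|=O(q).$$

Finally, let $z=\mathrm P_X[x+g]$. Taking $y=x$ in (3) gives $\|R(x)\|^2=\|z-x\|^2\le g^T(z-x)$, and the bound just proved applies to the right-hand side. ■

### 2.1 The basis direction

Let Assumption 1 hold, and call an $m$-element index set $B$ a basis if $A_B$ is invertible. By (2), the continuous function $x\mapsto\max_B\min_{j\in B}x_j$, with $B$ ranging over the bases, is positive on $X$. We can therefore fix $\delta>0$ and choose for each $x\in X$ a basis $B$ with $x_j\ge\delta$ for all $j\in B$. Set

$$E(x)=[\,E'\ \ x\,],\tag{6}$$

where the rows of $E'$ indexed by $B$ form the first $m-1$ columns of $A_B^{-1}$, and the other rows are zero.

Then $AE(x)=I$ and $x\in\operatorname{span}E(x)$. Only finitely many matrices $E'$ occur, and row $j$ of $E'$ vanishes unless $x_j\ge\delta$. Thus (4) holds with $\theta=1$.

### 2.2 The two affine-scaling directions

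For any $\theta\ge1$, let $D=\operatorname{diag}(x)^\theta$ and

$$E(x)=DA^T(ADA^T)^{-1}.\tag{7}$$

By (2) the inverse exists throughout $X$, so it is continuous and bounded there. Hence $E(x)_{ji}=O(x_j^\theta)=O(x_j)$. Moreover, $AE(x)=I$ and $[x]^\theta=DA^Tb\in\operatorname{span}E(x)$. Thus (4) holds under either assumption.

Under Assumption 1, (7) is Tseng's second choice. Under Assumption 2 with $\theta=1$, we have $ADA^T=I$, and (7) reduces to his third choice, $E(x)=\operatorname{diag}(x)A^T$.

## 3 The SPRG method

Fix $s\in(0,1]$, $\beta,\sigma\in(0,1)$ and $x^0\in X$. Write $r^k,p^k,d^k,q_k$ for the quantities (5) at $x^k$. The iteration and the largest feasible stepsize are

$$x^{k+1}=x^k+\alpha^kd^k,\qquad \bar\alpha^k:=\min_{j:\,d_j^k<0}\frac{x_j^k}{-d_j^k}.\tag{8}$$

The stepsize $\alpha^k$ is the first number $\alpha$ in the list $s\bar\alpha^k,\ s\bar\alpha^k\beta,\ s\bar\alpha^k\beta^2,\dots$ that passes, at $x=x^k$, the Armijo test

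$$f(x+\alpha d)-f(x)\ge\sigma\alpha\, g^Td=\sigma\alpha\|p\|^2.\tag{9}$$

Since $\mathbf 1^Td=b^TAd=0$, a nonzero $d^k$ has a negative component, so $\bar\alpha^k$ is finite. By Lemma 1(a), $d^k=0$ exactly when $p^k=0$. In that case we set $\bar\alpha^k=1$, and the iterates remain at $x^k$. The inequality $d\ge-Kx$ shows that $\bar\alpha^k\ge1/K$ in all cases.

## 4 Global convergence

Both stationarity and the stepsize bound come from one application of the mean value theorem.

**Theorem 1** *Let Assumption 1 or 2 hold, and let $E$ satisfy (4), as the choices in Sections 2.1 and 2.2 do. Then the SPRG method is well defined, $x^k\in X$ for all $k$, $\{f(x^k)\}$ is nondecreasing, and $\{d^k\}$ is bounded. Moreover, $p^k\to0$, $R(x^k)\to0$, and all cluster points of $\{x^k\}$ lie in $\bar X$. If in addition $\nabla f$ is Lipschitz on $X$, then $\inf_k\alpha^k>0$.*

**Proof.** Let $x\in X$ and $0<\alpha\le s/K$, so that $x+\alpha d\in X$. For some $\xi$ between $x$ and $x+\alpha d$, Lemma 1(a) gives

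$$f(x+\alpha d)-f(x)=\alpha\nabla f(\xi)^Td\ge\alpha\|p\|\big(\|p\|-K\|\nabla f(\xi)-g\|\big).$$

The test (9) is therefore passed if

$$K\|\nabla f(\xi)-\nabla f(x)\|\le(1-\sigma)\|p\|.\tag{10}$$

Here $\|\xi-x\|\le\alpha K\|p\|\le\alpha K^2$. Given $\eta>0$, uniform continuity of $\nabla f$ on $X$ provides $a\in(0,s/K]$ such that (10) holds whenever $\alpha\le a$ and $\|p\|\ge\eta$. Backtracking starts at $s\bar\alpha^k\ge a$, so it stops with $\alpha^k\ge\beta a$ whenever $\|p^k\|\ge\eta$.

As $\eta$ is arbitrary, the method is well defined. It is feasible by (8) and monotone by (9), and $\|d^k\|\le K^2$. Each iteration with $\|p^k\|\ge\eta$ raises $f$ by at least $\sigma\beta a\eta^2$, which can happen only finitely often because $f$ is bounded on $X$. Thus $p^k\to0$. Lemma 1(b) gives $R(x^k)\to0$, so $R$ vanishes at every cluster point.

If $\nabla f$ has Lipschitz constant $L>0$ on $X$, then (10) holds for all $x\in X$ and all $\alpha\le a:=\min\{s/K,\ (1-\sigma)/(K^2L)\}$. Hence $\alpha^k\ge\beta a$ for every $k$. ■

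## 5 Sublinear convergence rate

We use the error bound and separation hypotheses of [9, Assumption 3]. The remaining requirement there, $\bar X\ne\emptyset$, holds automatically.

**Assumption 3**

**(a)** *For some $\tau,\epsilon>0$ and $\gamma\in(0,1]$, every $x\in X$ with $\|R(x)\|\le\epsilon$ satisfies $\operatorname{dist}(x,\bar X)\le\tau\|R(x)\|^\gamma$.*

**(b)** *For some $\rho>0$, any $x,y\in\bar X$ with $\|x-y\|<\rho$ satisfy $f(x)=f(y)$.*

As in [9], *strict complementarity* means that for every $\bar x\in\bar X$ and every vector of the form $\bar r=\nabla f(\bar x)-A^T\bar\lambda$,

$$\bar r\le0,\quad \bar x^T\bar r=0\qquad\Longrightarrow\qquad\bar x-\bar r>0.\tag{11}$$

The case $\theta=1$ of the next theorem is Tseng's rate theorem.

**Theorem 2** *In the setting of Theorem 1, let $\nabla f$ be Lipschitz on $X$ and let Assumption 3 hold. Put $\bar v=\lim_kf(x^k)$ and $e_k=\bar v-f(x^k)$. Then there is $C>0$ such that*

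$$0\le e_k\le\frac C{k^\omega}\quad\forall k\ge1,\qquad\text{where}\quad\omega=\frac{\bar\gamma}{\theta-\bar\gamma}\tag{12}$$

*and $\bar\gamma=\gamma/2$. Under strict complementarity, (12) holds with $\bar\gamma=\min\{\gamma,1/2\}$.*

**Proof.** Monotonicity gives $e_k\ge0$. If some $p^k=0$, then $e_k$ is eventually zero and (12) is trivial. We may thus assume that $q_k>0$ for all $k$, and then $e_k>0$ by (9). We claim that

$$e_k=O\big(q_k^{2\bar\gamma}\big).\tag{13}$$

If this failed, $e_k/q_k^{2\bar\gamma}$ would tend to infinity along a subsequence on which the bounded pairs $(x^k,r^k)$ converge, say to $(\bar x,\bar r)$. It therefore suffices to prove (13) for large $k$ along any subsequence with $(x^k,r^k)\to(\bar x,\bar r)$. We fix one and drop the index $k$. By Theorem 1, $q\to0$, $R(x)\to0$, $\bar x\in\bar X$ and $f(\bar x)=\bar v$.

Let $y$ be a point of $\bar X$ nearest to $x$. Since $\|y-x\|\le\|\bar x-x\|$, we have $y\to\bar x$, so eventually $f(y)=\bar v$ by Assumption 3(b). With $L$ a Lipschitz constant of $\nabla f$, the mean value theorem, Lemma 1(b) and Assumption 3(a) give

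$$e=f(y)-f(x)\le g^T(y-x)+L\|y-x\|^2\le Kq+L\tau^2\|R(x)\|^{2\gamma}.\tag{14}$$

Since $\|R(x)\|^2\le Kq$ and $\gamma\le1$, we obtain $e=O(q^\gamma)$. This is (13) with $\bar\gamma=\gamma/2$.

Now assume strict complementarity. Let $J$ be the support of $\bar x$ and $N$ its possibly empty complement. Passing to the limit in (5) and Lemma 1(b) gives $\bar r\in\nabla f(\bar x)+\operatorname{span}A^T$, $\bar r\le0$ and $\bar x^T\bar r=0$. Hence $\bar r_N<0$ by (11). Dividing $|x_jr_j|\le Kq$ by whichever factor has a nonzero limit, we find

$$x_N=O(q),\qquad r_J=O(q).$$

By (2) there is a fixed matrix $H$ with $A_JH=A_N$. In the blocks $(J,N)$, define

$$\hat x=(x_J+Hx_N,\ 0),\qquad \hat r=(0,\ r_N).$$

Then $A\hat x=b$ and $\hat x_J\to\bar x_J>0$, so eventually $\hat x\in X$. Eventually $r_N<0$ as well, and then $\hat r^T(w-\hat x)=r_N^Tw_N\le0$ for all $w\in X$. Thus $\hat x=\mathrm P_X[\hat x+\hat r]$ by (3). Since $\mathrm P_X[x+g]=\mathrm P_X[x+r]$ and $\mathrm P_X$ is nonexpansive,

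$$\|R(x)\|\le\big\|\mathrm P_X[x+r]-\mathrm P_X[\hat x+\hat r]\big\|+\|\hat x-x\|\le2\|x-\hat x\|+\|r_J\|=O(q).$$

Now (14) gives $e=O(q+q^{2\gamma})$, which is (13) with $\bar\gamma=\min\{\gamma,1/2\}$. This proves the claim in both cases.

We return to the full sequence. By (9), (13) and $\inf_k\alpha^k>0$, there is $c>0$ with

$$e_k-e_{k+1}\ge\sigma\alpha^kq_k^{2\theta}\ge c\,e_k^{\theta/\bar\gamma}=c\,e_k^{1+1/\omega}\quad\forall k.$$

The convex function $t\mapsto t^{-1/\omega}$ lies above its tangent at $e_k$, so

$$e_{k+1}^{-1/\omega}-e_k^{-1/\omega}\ge\frac{e_k-e_{k+1}}{\omega\,e_k^{1+1/\omega}}\ge\frac c\omega.$$

Summing gives $e_k^{-1/\omega}\ge ck/\omega$, which is (12) with $C=(\omega/c)^\omega$. ■

The original rate proof uses the identity $x^Tr=0$, which is why it requires $\theta=1$. The proof above needs only $x_jr_j=O(\|p\|^{1/\theta})$, so a larger $\theta$ changes the exponent and nothing else. For instance, $\gamma=1$ gives $\omega=1/(2\theta-1)$.

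## 6 Conclusions and Future Directions

Both convergence theorems for the SPRG method follow from one elementary lemma, the mean value theorem, and two basic properties of the Euclidean projection. Under the hypotheses of Theorem 2, the same proof gives a sublinear rate for every scaling power $\theta\ge1$.

We do not claim that the exponents in (12) are optimal. Two other questions from [9] are not addressed here: whether the rate can be improved to a linear one, and whether the rank condition in Assumption 1 can be weakened. Our proof uses that condition only to construct $E$ and the matrix $H$.
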